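# On the Uniqueness of the Capacity-Achieving Input of Continuous Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal input of an additive noise channel is usually shown to be unique by recovering it from the output. This argument can fail when the characteristic function of the noise vanishes on an interval. We ask which average cost constraints force uniqueness whatever the noise.

For non-decreasing, super-logarithmic costs $\mathcal C(|x|)$ we give two conditions, each of which allows at most one optimal input for *every* noise density with finite capacity. The first is that $\int_1^\infty \mathcal C(x)x^{-2}dx=\infty$. The second is that the tail of $\mathcal C$ extends analytically, with polynomial growth, to the closed right half-plane outside a disc. The second covers the constraint $\mathsf E|X|^r\le A$ for every $r>0$.

The integral condition is the best possible condition on growth alone. Moreover, for $r<1$ there are non-decreasing costs, uniformly as close to $|x|^r$ as one wishes, under which some noise has infinitely many optimal inputs.

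## I. Introduction

It is customary to speak of "the" capacity-achieving input of the channel

$$Y=X+N,\qquad \mathsf E[\mathcal C(|X|)]\le A. \tag{1}$$

Concavity of mutual information, however, only makes the optimal *output* unique [14]. The arguments known to us pass from the output to the input by using special properties of the noise:

- For some noise laws the output determines the input. This is so for Gaussian noise [2], and it is how uniqueness was recently obtained for uniform noise under a power constraint [3].
- For positive, sufficiently regular noise densities whose tails are heavy relative to the cost, optimal inputs are bounded [4], [5]. A bounded input has an entire characteristic function and can again be recovered.

Fahs and Abou-Faycal [1] proved that a super-logarithmic cost makes the capacity finite and achievable for a wide class of noise laws. They tied uniqueness to the injectivity of the map from inputs to outputs. Their class contains noise laws for which this map is not injective, such as the one with Probability Density Function (PDF)

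$$p(y)=\frac{\sin^2y}{\pi y^2}. \tag{2}$$

This raises a companion to their question: *which costs make the optimal input unique for every noise?* Does the power constraint do so? Does the much weaker constraint $\mathsf E[\ln^2(1+|X|)]\le A$, which is the leading example of [1]?

We show that both do, assuming only that the noise has a PDF and that the capacity is finite. The difference $\mu$ of two optimal inputs has a Fourier transform that vanishes near the origin, and optimality forces two further properties on it:

1. Its tails decay exponentially in the cost. When $\int_1^\infty\mathcal C(x)x^{-2}dx=\infty$, a theorem of Levinson gives $\mu=0$.
2. If the cost has polynomial growth, all the moments of $\mathcal C(|x|)\,d\mu(x)$ vanish. For costs with a suitably analytic tail this gives $\mu=0$, even if they are barely super-logarithmic.

We also construct channels that satisfy all the assumptions of [1] and have infinitely many optimal inputs. They exist above every growth rate for which the integral converges.

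Several ingredients have precedents. The tail bound adapts to sets a known bound on the atoms of an optimal input [7, Thms. 3 and 4]. The counterexamples combine the cost matching of Gastpar, Rimoldi and Vetterli [12] with Ingham's band-limited functions [13]. The analytic principle behind the second property is the anti-locality of Reeh and Schlieder, Segal and Goodman [9], and Murata [10]. To our knowledge it has not been connected with channel capacity before.

Section II proves the form of anti-locality that we need. Section III states the main results, Section IV contains the technical proofs, Section V gives extensions, and Section VI concludes.

## II. Measures with a spectral gap

We write $\hat\mu(t)=\int e^{-itx}d\mu(x)$ and $c(x)=\mathcal C(|x|)$. Signed measures are real and finite. The letter $B$ denotes finite constants that may change from line to line. We use the following classical result [8, Ch. VII.A].

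**Levinson's theorem.** *If $\hat\mu$ vanishes on an interval and $\int_1^\infty x^{-2}\ln|\mu|([x,\infty))\,dx=-\infty$, then $\mu=0$.*

We say that $\mathcal C$ has an *analytic tail* if, for some $R\ge1$ and $n\geq 1$, there is a function $\phi$, holomorphic on a neighborhood of
$$\Pi_R=\{z:\operatorname{Re}z\ge0,\ |z|\ge R\},$$
such that $|\phi(z)|\le B|z|^n$ on $\Pi_R$ and $\phi=\mathcal C$ on $[R,\infty)$. Examples are $x^r$, $\ln^s(1+x)$, $\ln^s(1+x^2)$, and their sums and products. Nothing is required of $\mathcal C$ on $[0,R)$.

The next theorem is a variant, for measures, of the results of [9], [10].

**Theorem 1.** *Let $\mathcal C:[0,\infty)\to\mathbb R$ be non-decreasing and unbounded, with an analytic tail. Let $\mu\ne0$ be a signed measure with $\int|c|\,d|\mu|<\infty$ such that:*

- *C1. $\hat\mu=0$ on $(-a,a)$ for some $a>0$.*
- *C2. $\widehat{c\mu}(t)=O(|t|^k)$ as $t\to0$, for every $k$.*

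*Then $\mathcal C(x)\sim bx^\ell$ as $x\to\infty$, for some $b>0$ and some even integer $\ell\ge2$.*

**Example 1.** For $\mathcal C(x)=x^2$ we have $\widehat{c\mu}=-\hat\mu''$, so C1 implies C2 and many such measures exist. For $\mathcal C(x)=\sqrt x$ or $\ln^2(1+x)$, the theorem says that there are none.

*Proof.* For non-real $z$ let
$$K(z)=\int\frac{d\mu(x)}{x-z},\qquad L(z)=\int\frac{c(x)\,d\mu(x)}{x-z}.$$
For $\operatorname{Im}z>0$ we have $K(z)=i\int_0^\infty e^{itz}\hat\mu(t)\,dt$, and similarly for $L$. By C1, C2 and conjugation,

$$|K(z)|\le\frac{Be^{-a|\operatorname{Im}z|}}{|\operatorname{Im}z|},\qquad |L(z)|\le\frac{B_k}{|\operatorname{Im}z|^{k+1}}\quad(k\ge0). \tag{3}$$

Since $\mu$ is real and non-zero, $K$ is not identically zero in the upper half-plane.

*Step 1: removing the singularities on the real axis.* For $|z|\ge R$, put $\Phi(z)=\phi(z)$ if $\operatorname{Re}z>0$ and $\Phi(z)=\phi(-z)$ if $\operatorname{Re}z<0$. Let $R_1=R+2$ and $\Omega=\{|z|>R_1,\ \operatorname{Re}z\ne0\}$, and define
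$$H(z)=\int\frac{c(x)-\Phi(z)}{x-z}\,d\mu(x),\qquad z\in\Omega.$$
The integrand is holomorphic in $z\in\Omega$, because $c(x)=\Phi(x)$ for $|x|\ge R$. Its modulus is at most $|c(x)|+B|z|^n$. This is clear when $|x-z|\ge1$, and otherwise it follows from the maximum principle on the unit disc centered at $x$. Hence $H$ is holomorphic on $\Omega$ and $|H(z)|\le B|z|^n$.

Off the real axis, $H=L-\Phi K$. By (3), $H$ decays faster than every power of $|z|$ along the ray $\arg z=\pi/4$. At a point $iy$ with $|y|>R_1$, the limit of $H$ from the right minus its limit from the left is
$$j(y)=[\phi(-iy)-\phi(iy)]\,K(iy).$$
This function is smooth for $|y|>R_1$ and is $O(e^{-a|y|/2})$. Set $j=0$ on $[-R_1,R_1]$.

*Step 2: removing the jump.* Let
$$J(z)=\frac1{2\pi}\int\frac{j(y)}{z-iy}\,dy,\qquad \operatorname{Re}z\neq0.$$
By the Sokhotski–Plemelj formula, $J$ has continuous one-sided limits at $iy$ for $|y|>R_1$, with the same jump $j(y)$. By Morera's theorem, $M=J-H$ extends holomorphically to $|z|>R_1$.

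We have $|M(z)|\le B(|z|^n+|\operatorname{Re}z|^{-1})$. The function $|M|^{1/2}$ is subharmonic, and $|\operatorname{Re}z|^{-1/2}$ has uniformly bounded integrals over unit discs. Averaging over such discs gives $M(z)=O(|z|^n)$ at infinity. The Laurent series of $M$ therefore has finitely many positive powers.

*Step 3: the jump has compact support.* Let $s_k=\frac1{2\pi}\int(iy)^kj(y)\,dy$. Along the ray $\arg z=\pi/4$, for every $m$,
$$J(z)=\sum_{k<m}s_kz^{-k-1}+O(|z|^{-m-1}).$$
By Step 1, $M$ has the same expansion along this ray. So the $s_k$ are the Laurent coefficients of $M$, and $|s_k|\le B\rho^k$ with $\rho=2R_1$.

The function $\frac1{2\pi}\int e^{ity}j(y)\,dy$ is analytic in a strip around the real axis, with Taylor series $\sum s_kt^k/k!$ at the origin. It thus extends to an entire function bounded by $Be^{\rho|t|}$. By the Paley–Wiener theorem, $j(y)=0$ for $|y|>\rho$.

The zeros of $K$ are isolated, so $\phi(iy)=\phi(-iy)$ for $|y|>\rho$. Hence $\Phi$ extends to an even holomorphic function of polynomial growth on $|z|>\rho$. Since $\mathcal C\to\infty$, the leading term of its Laurent series is $bz^\ell$ with $b>0$ and $\ell\ge2$ even. ∎

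## III. Sufficient conditions for uniqueness of the optimal input

Consider channel (1), where $X$ is real and $N$ is independent of $X$ with PDF $p$. An input law $F$ induces the output PDF $q_F=F*p$ and the mutual information $I(F)\in[0,\infty]$. For $A>\mathcal C(0)$ let
$$\mathcal P_A=\Big\{F:\int c\,dF\le A\Big\},\qquad C(A)=\sup_{F\in\mathcal P_A}I(F).$$
An input is *optimal* if it belongs to $\mathcal P_A$ and attains $C(A)$.

### Sufficient conditions

Our standing assumptions are:

- A1. The cost $\mathcal C:[0,\infty)\to\mathbb R$ is non-decreasing.
- A2. The cost is super-logarithmic: $\mathcal C(x)/\ln x\to\infty$.
- A3. The capacity $C(A)$ is finite.

Call the noise *regular* if $p$ is bounded and continuous and $\mathsf E[l(|N|)]<\infty$ for some non-decreasing super-logarithmic $l$. By [1, Thm. 2], if the noise is regular and the cost is lower semi-continuous and satisfies A1 and A2, then A3 holds and an optimal input exists.

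**Theorem 2.** *Assume A1–A3 and at least one of the following:*

- *U1. $\int_1^\infty\mathcal C(x)x^{-2}dx=\infty$.*
- *U2. $\mathcal C$ has an analytic tail.*

*Then there is at most one optimal input. If moreover the noise is regular and the cost is lower semi-continuous, there is exactly one.*

Condition U1 cannot be replaced by any weaker lower bound on growth, and U2 cannot be replaced by closeness to an analytic cost.

**Theorem 3.** *Let $w\ge0$ be non-decreasing and super-logarithmic, with $\int_1^\infty w(x)x^{-2}dx<\infty$.*

*(a) There are a continuous non-decreasing cost $\mathcal C\ge w$, a budget $A>\mathcal C(0)$ and a regular noise for which there are infinitely many optimal inputs.*

*(b) Suppose also that $w$ is continuous and concave with $w(0)=0$. For every $A>0$ and $\epsilon>0$ there are a continuous non-decreasing cost with $\sup|\mathcal C-w|\le\epsilon$ and $\mathcal C(0)<A$, and a regular noise, for which there are infinitely many optimal inputs at budget $A$.*

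For moment constraints, the two theorems give the following picture.

**Corollary 1.** *For all $r>0$ and $A>0$, and every noise PDF with finite capacity, the constraint $\mathsf E|X|^r\le A$ admits at most one optimal input. This remains true for all non-decreasing costs in some uniform neighborhood of $x^r$ if and only if $r\ge1$.*

**Example 2.** Take the regular noise (2) and the constraint $\mathsf E[X^2]\le A$. Here $\hat p(t)=(1-|t|/2)^+$. Let $g$ be the PDF proportional to $(\sin(bx)/x)^4$, with $b$ large enough that $g$ is feasible. For $T>4b+2$, the PDFs $g(x)(1+\sin Tx)$ all have the same power and the same output. So $F\mapsto q_F$ is not injective on any $\mathcal P_A$, and yet Theorem 2 gives exactly one optimal input. In particular, the equivalence between uniqueness and injectivity stated in Theorem 2 of the arXiv version of [1] holds in one direction only.

*Proof of Theorem 2.* Let $F_1$ and $F_2$ be optimal and let $\mu=F_1-F_2$. By Theorems 4 and 5 below, $\mu$ satisfies C1 and
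$$|\mu|([x,\infty))\le Be^{-\lambda\mathcal C(x)/2},\qquad x\geq 0,$$
for some $\lambda>0$. Under U1, Levinson's theorem gives $\mu=0$.

Under U2 the cost has polynomial growth, so Theorem 5 also gives C2. If $\mu\ne0$, Theorem 1 shows that $\mathcal C(x)\sim bx^\ell$ with $\ell\ge2$. Then U1 holds and $\mu=0$, a contradiction. The existence statement is [1, Thm. 2]. ∎

## IV. Proofs of the Theorems

Let $p_x=p(\cdot-x)$. We repeatedly use the standard identity

$$\int D(p_x\|q)\,dG(x)=I(G)+D(q_G\|q), \tag{4}$$

which holds in $[0,\infty]$ for every input $G$ and every PDF $q$.

### Properties of the mutual information

The following lemma is immediate when the differential entropy $h(N)$ is finite. We prove it without that assumption.

**Lemma 1.** *Two inputs with the same output have the same mutual information.*

*Proof.* For $v\ge0$,
$$v\ln v=\int_0^\infty[v\min(1,u)-\min(v,u)]\frac{du}u.$$
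For fixed $v$ the integrand has constant sign, so its negative part has integral at most $1/e$. Hence, for a non-negative random variable $V$ with finite mean $\bar v$,
$$\mathsf E[V\ln V]-\bar v\ln\bar v=\int_0^\infty\big[\min(\bar v,u)-\mathsf E\min(V,u)\big]\frac{du}u.$$
The last integrand is non-negative by Jensen's inequality. Take $V=p(y-X)$ with $X\sim G$ and integrate over $y$. Tonelli's theorem gives
$$I(G)=\int_0^\infty\Big[\int\min(q_G(y),u)\,dy-\int\min(p(y),u)\,dy\Big]\frac{du}u,$$
which depends on $G$ only through $q_G$. ∎

### Properties of an optimal input

**Theorem 4.** *Assume A1 and A3, and let $F^*$ be optimal, with output $q$. There are $\lambda>0$ and $\gamma\in\mathbb R$ such that*

$$D(p_x\|q)=\gamma+\lambda c(x)\quad\text{for }F^*\text{-almost every }x. \tag{5}$$

*If A2 also holds, then*

$$F^*(\{|X|\ge x\})\le Be^{-\lambda\mathcal C(x)/2},\qquad x\ge0, \tag{6}$$

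*and in particular $F^*$ has finite moments of all orders.*

Equation (5) is the usual Karush–Kuhn–Tucker equality, which we derive here without regularity of $p$. The last assertion shows that the finite power of the optimal input, found in [6] for stable noise, holds for every noise covered by A1–A3.

*Proof.* *The multiplier.* The function $C(\cdot)$ is non-negative, non-decreasing and concave on $(\mathcal C(0),\infty)$. It is finite at the interior point $A$, hence everywhere.

It is also unbounded. Choose $s$ with $\Pr(|N|>s)\le1/2$, and use $k$ equiprobable points at mutual distances greater than $2s$. This input has finite cost, and Fano's inequality gives $I\ge\frac12\ln k-\ln2$.

A supporting line of $C(\cdot)$ at $A$ therefore has slope $\lambda>0$. With $\gamma=C(A)-\lambda A$,

$$I(G)\le\gamma+\lambda\int c\,dG\quad\text{for every input }G. \tag{7}$$

Since $F^*$ is optimal, it satisfies (7) with equality.

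*The equality (5).* Let $\Delta(x)=D(p_x\|q)-\gamma-\lambda c(x)$. Then $\Delta$ is $F^*$-integrable and $\int\Delta\,dF^*=0$. Take a Borel set $S$ with $F^*(S)>0$, and put $G=F^*(\cdot\,|\,S)$ and $F_t=(1-t)F^*+tG$ for $0<t<1$. Since $q_G\le q/F^*(S)$, we have $|q_{F_t}-q|\le tq/F^*(S)$. By (4) and (7),
$$t\int\Delta\,dG=\int\Delta\,dF_t\le D(q_{F_t}\|q)\le\int\frac{(q_{F_t}-q)^2}{q}\,dy\le\frac{t^2}{F^*(S)^2}.$$
Letting $t\to0$ gives $\int_S\Delta\,dF^*\le0$ for every $S$. The total integral is zero, so $\Delta=0$ almost everywhere.

*The tails.* Let $S$ be $[x,x+1]$ or $[-x-1,-x]$, with $x\ge0$ and $F^*(S)>0$, and define $G$ as before. Mutual information is unchanged when $G$ is translated to $[0,1]$, so (7) gives $I(G)\le\gamma+\lambda\mathcal C(1)$. Also $D(q_G\|q)\le-\ln F^*(S)$. By (4) and (5),
$$\gamma+\lambda\mathcal C(x)\le I(G)+D(q_G\|q)\le\gamma+\lambda\mathcal C(1)-\ln F^*(S).$$
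Thus $F^*(S)\le e^{\lambda\mathcal C(1)-\lambda\mathcal C(x)}$. Since $2\mathcal C(x+k)\ge\mathcal C(x)+\mathcal C(k)$,
$$F^*(\{|X|\ge x\})\le2e^{\lambda\mathcal C(1)}e^{-\lambda\mathcal C(x)/2}\sum_{k\ge0}e^{-\lambda\mathcal C(k)/2}.$$
By A2 the series converges and the bound decays faster than every power of $x$. ∎

### The difference of two optimal inputs

**Theorem 5.** *Assume A1 and A3. Let $F_1$ and $F_2$ be optimal, and put $\mu=F_1-F_2$ and $F^*=(F_1+F_2)/2$. Then $F^*$ is optimal, $|\mu|\le2F^*$ and $\hat\mu\hat p=0$. In particular C1 holds.*

*If A2 also holds and $\mathcal C$ has polynomial growth, then*

$$\int x^kc(x)\,d\mu(x)=0,\qquad k=0,1,2,\dots, \tag{8}$$

*with absolutely convergent integrals, and C2 holds.*

*Proof.* Let $q=q_{F^*}$. By (4),
$$I(F^*)=C(A)+\tfrac12D(q_{F_1}\|q)+\tfrac12D(q_{F_2}\|q).$$
As $F^*$ is feasible, it is optimal and $q_{F_1}=q_{F_2}$. So $\hat\mu\hat p=0$, and C1 follows because $\hat p$ does not vanish near the origin.

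Under the additional assumptions, Theorem 4 shows that $x^k$ and $x^kc(x)$ are $|\mu|$-integrable. Thus $\hat\mu$ is smooth. It vanishes on the *open* set $\{\hat p\ne0\}$, and so do all its derivatives. The signed measure $\mu_k=x^k\mu$ therefore satisfies $\mu_k*p=0$, and in particular has total mass zero.

If $\mu_k\ne0$, write its Jordan decomposition as $\mu_k=\beta(G_1-G_2)$, with $\beta>0$ and probability measures $G_1,G_2$. These two inputs have the same output and finite cost, and they are absolutely continuous with respect to $F^*$. By (4) and (5),
$$\gamma+\lambda\int c\,dG_i=I(G_i)+D(q_{G_i}\|q),\qquad i=1,2.$$
By Lemma 1 the right side does not depend on $i$. Since $\lambda>0$, we obtain (8). Taylor's theorem then gives C2. ∎

### Channels with infinitely many optimal inputs

Call an integrable function *band-limited* if its Fourier transform has compact support. The first half of the next lemma is Ingham's construction [13].

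**Lemma 2.** *Let $W\ge0$ be non-decreasing and super-logarithmic, with $\int_1^\infty W(x)x^{-2}dx<\infty$. There is a non-zero, real, even, band-limited function $m$ with $|m(x)|\le e^{-W(|x|)}$. There is also a positive, continuous, even, band-limited PDF $p^\circ$, non-increasing in $|x|$, with $p^\circ(x)\le Be^{-W(|x|)}$.*

*Proof.* For $k\ge1$ let $t_k=\inf\{t\ge1:W(t)\ge k\}$. Then
$$\sum_k\frac1{t_k}=\int_1^\infty\frac{\#\{k:t_k<x\}}{x^2}\,dx\le\int_1^\infty\frac{W(x)}{x^2}\,dx<\infty.$$
Hence
$$m_0(x)=\prod_k\frac{\sin(3x/t_k)}{3x/t_k}$$
is the characteristic function of a bounded sum of independent uniform variables. For $|x|\ge1$, at least $\lfloor W(|x|)\rfloor$ of its factors have modulus at most $1/3$. So $m=e^{-1-W(1)}m_0$ has the required properties.

Let $p^\circ(x)$ be proportional to $\int_{|x|}^\infty t\,m(t)^2dt$. This is positive because $m$ is entire, and it is at most $e^{-W(|x|)}\int_0^\infty t|m(t)|\,dt$. Its derivative $-x\,m(x)^2$ is band-limited, so $p^\circ$ is too. ∎

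*Proof of Theorem 3.* Both parts use one construction. Take $W$, $m$ and $p^\circ$ as in Lemma 2. Let $N=\sigma N^\circ$, where $N^\circ$ has PDF $p^\circ$ and $0<\sigma\le1$. This noise is regular and band-limited. Let
$$g(x)=Z^{-1}e^{-V(|x|)}$$
be a PDF, where $0\le V\le W$ is non-decreasing and super-logarithmic. Put
$$q=g*p,\qquad\psi(x)=-\mathsf E\ln q(x+N).$$
The PDFs $p$ and $q$ are bounded and have finite variance, so $h(p)$ and $h(q)$ are finite.

For each $s$, the probability $\Pr(|x+N|\le s)$ is even in $x$ and non-increasing in $|x|$. Decomposing $g$ into level sets shows that $q$ is even and non-increasing in $|x|$. Decomposing $-\ln q$ in the same way shows that $\psi$ is even and non-decreasing in $|x|$.

Since $\int\psi g=h(q)<\infty$ and $g>0$, the function $\psi$ is finite everywhere. It is continuous by dominated convergence, as $|x+N|\le\max(|s+N|,|-s+N|)$ for $|x|\le s$. Finally, $|x+N|\ge|x|$ with probability at least $1/2$, so

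$$\psi(x)\ge-\tfrac12\ln q(0)-\tfrac12\ln q(x), \tag{9}$$

and $\psi$ tends to infinity.

Choose the cost $c=\alpha\psi+\beta$ with $\alpha>0$, and the budget $A=\int cg>c(0)$. By (4), every feasible $G$ satisfies
$$I(G)\le\int\psi\,dG-h(p)\le h(q)-h(p).$$
So every feasible input with output $q$ is optimal. Now consider
$$g_T(x)=g(x)+Z^{-1}m(x)\sin Tx.$$
The added term is odd and at most $g$ in modulus. Hence $g_T$ is a PDF with cost $A$. For all large $T$, the Fourier transform of the added term vanishes on the support of $\hat p$, so $g_T*p=q$. These are infinitely many distinct optimal inputs. It remains to choose the parameters.

*(a)* Take $V(x)=W(x)=2w(2x)$ and $\sigma=\alpha=1$. Splitting the convolution at $|x|/2$ gives
$$q(x)\le g(x/2)+p(x/2)\le Be^{-2w(|x|)}.$$
By (9), $\psi(x)\ge w(|x|)-B$. A suitable $\beta$ gives $\mathcal C\ge w$.

*(b)* Take $V=\theta w$ and $W=2\theta w$. The mean of $w(|x|)$ under $g$ is continuous in $\theta>0$. It tends to infinity as $\theta\to0$ and to zero as $\theta\to\infty$. Fix $\theta$ so that it equals the prescribed $A$.

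Let $\eta=\ln\mathsf E\,e^{\theta w(|N|)}$. By dominated convergence, $\eta\to0$ as $\sigma\to0$. By Jensen's inequality, $\theta\,\mathsf Ew(|N|)\le\eta$. Concavity makes $w$ subadditive, so
$$\big|w(|x+z|)-w(|x|)\big|\le w(|z|).$$
It follows that
$$e^{-\eta}\le\mathsf E\,e^{-\theta w(|N|)}\le\frac{q(y)}{g(y)}\le e^\eta,$$
and then that
$$|\psi(x)-\theta w(|x|)-\ln Z|\le2\eta.$$
Integrating against $g$ gives $|h(q)-\theta A-\ln Z|\le2\eta$. The cost $c=A+(\psi-h(q))/\theta$ thus has $\int cg=A$ and $\sup|\mathcal C-w|\le4\eta/\theta$. This is at most $\epsilon$ for small $\sigma$. ∎

## V. Extensions

**Non-linear channels.** Let $Y=f(X)+N$, where $f$ is an odd increasing bijection of $\mathbb R$. Taking $f(X)$ as the input, Theorem 2 applies whenever its assumptions hold for the cost $\mathcal C\circ f^{-1}$. For example, the power-constrained channel $Y=\operatorname{sgn}(X)(e^{|X|}-1)+N$ of [1] has exactly one optimal input for every regular noise.

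**Vector channels.** The "at most one" statement of Theorem 2 holds in $\mathbb R^d$ with $c(x)=\mathcal C(\|x\|)$, where the norm is Euclidean.

Lemma 1 and Theorem 4 have the same proofs, with $S$ the intersection of a unit lattice cube and $\{\|x\|\ge s\}$ in the tail bound. Theorem 5 holds with any real polynomial $P(x)$ in place of $x^k$. Thus $\widehat{P\mu}$ vanishes on a ball $\|\xi\|<a$, and under U2 we have $\int Pc\,d\mu=0$ for all $P$.

Let $\nu_P$ be the even measure on $\mathbb R$ obtained by symmetrizing the image of $P\mu$ under $x\mapsto\|x\|$. We use the wave equation, a familiar device in anti-locality (cf. [11]). The function
$$u(t,\xi)=\int\cos(t\|x\|)\,e^{-i\xi\cdot x}P(x)\,d\mu(x)$$
is a smooth solution of $u_{tt}=\Delta_\xi u$ whose initial data vanish on that ball. By finite propagation speed, $\hat\nu_P(t)=u(t,0)=0$ for $|t|<a$.

By the Cauchy–Schwarz inequality, $|\nu_P|([s,\infty))\le Be^{-\lambda\mathcal C(s)/4}$. Under U2, $\nu_P$ also satisfies (8): for odd $k$ by symmetry, and for even $k$ because $P(x)\|x\|^k$ is a polynomial. The proof of Theorem 2 now gives $\nu_P=0$. Hence $\int_{\|x\|\le s}P\,d\mu=0$ for all $P$ and $s$, and $\mu=0$ by the Weierstrass approximation theorem.

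**Logarithmic costs.** Assume A1, A3 and U2, and replace A2 by $\liminf_{x\to\infty}\mathcal C(x)/\ln x>0$. This allows $\mathcal C(x)=\ln(1+x^2)$. There is still at most one optimal input, *provided that $p$ is bounded and $N$ has finite moments of all orders*.

Use the notation of Theorem 5, with $X\sim F^*$. We first check that $\mathsf E[|N|^k|\ln q(Y)|]<\infty$ for all $k$. The PDF $q$ is bounded. If $\kappa$ is the standard Cauchy PDF, then
$$-\ln q(Y)\le\ln^+\frac{\kappa(Y)}{q(Y)}+\ln\pi+2\ln(1+|X|)+2\ln(1+|N|).$$
The first term has all moments because $\mathsf E[\kappa(Y)/q(Y)]\le1$. The term in $X$ is integrable and independent of $N$. This proves the claim.

By (5) and C1, for $|t|<a$,
$$\lambda\,\widehat{c\mu}(t)=-\iint e^{itz}\,e^{-it(x+z)}\ln q(x+z)\,p(z)\,dz\,d\mu(x).$$
Now $\hat p$ is smooth and vanishes on the open set $\{\hat\mu\ne0\}$, so $(z^jp)*\mu=0$ for every $j$. The Taylor polynomial of $e^{itz}$ of degree $k-1$ therefore contributes nothing, and
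$$\lambda|\widehat{c\mu}(t)|\le\frac{2|t|^k}{k!}\,\mathsf E\big[|N|^k|\ln q(Y)|\big].$$
This is C2. By Theorem 1, either $\mu=0$ or the cost grows at least quadratically, in which case Theorem 2 gives $\mu=0$.

## VI. Conclusion

For non-decreasing super-logarithmic costs, uniqueness of the optimal input can be guaranteed by the cost alone, for every noise density with finite capacity. Growth suffices exactly when $\int_1^\infty\mathcal C(x)x^{-2}dx$ diverges. Below that threshold an analytic tail still suffices, but for concave costs an arbitrarily small perturbation can destroy the guarantee.

Two questions remain open. We have not characterized all the individual costs below the threshold that guarantee uniqueness. We also do not know whether uniqueness can fail for a logarithmic cost such as $\ln(1+x^2)$ when the noise is heavy-tailed.
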